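\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{prop}[Thm]{Proposition}
\newtheorem{cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[Thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\pa}{\partial}
\newcommand{\na}{\nabla}
\newcommand{\ep}{\epsilon}
\newcommand{\Om}{\Omega}
\newcommand{\LD}{\Lambda_D}
\newcommand{\Ce}{\mathcal C_\epsilon}
\newcommand{\MM}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\dd}{\mathfrak d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\par\smallskip\textbf{#1}}

\title{Sharp Commutator Estimates for Logarithmic Heat Regularizers\\ in Bounded Domains}
\author{Claude}
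\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logarithmic average $J_\ep$ of the Dirichlet heat semigroup is used to impose spectral boundary conditions in fractional advection-diffusion equations. We determine the operator norm of its commutator with an incompressible drift whose strain $S$ is a finite measure. From $L^\infty$ to $L^1$, this norm times $|\ln\ep|$ is comparable to the Hardy norm of $S$ truncated at scale $\sqrt\ep$, up to a multiple of the mass of $S$. Thus the norm is $O(1/|\ln\ep|)$ if and only if $S$ lies in the Hardy space, and the proof yields the converse of a theorem of Had\v zi\'c, Seeger, Smart and Street. The norm tends to zero if and only if $|S|$ has full information dimension, and in general it measures the codimension of $|S|$. On $L^2$, the norm times $|\ln\ep|$ converges to $2\|S\|_{L^\infty}$. For every smooth drift, this constant is the smallest possible among monotone spectral regularizers of the same resolution.
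\end{abstract}

\section{Introduction}

Smoothing an advection-diffusion equation produces a commutator between the smoothing operator and the drift. Its strong convergence to zero underlies the theory of DiPerna and Lions~\cite{DL}, and its size governs quantitative estimates on mixing and on the propagation of regularity. For a mollifier that acts at a single scale the convergence is not uniform, because a function oscillating at that scale leaves an error of order one.

On a bounded domain, the smoothing operator must also respect the boundary conditions. In their analysis of physics-informed neural networks (PINNs) for fractional diffusion, Abdo, Chai, Hu and Yang~\cite{ACHY} compose the network with an operator $J_\ep$, used earlier in~\cite{Abdo,AL}, which averages the Dirichlet heat semigroup over $[\ep,1/\ep]$ against $dt/t$. This looks like a costly choice. Even on eigenfunctions, $J_\ep$ approaches the identity only at the rate $1/|\ln\ep|$, whereas $e^{\ep\Delta_D}$ does so at the rate $\ep$. We ask what the logarithmic average gives in return. The drift is the only operator in the equation that fails to commute with $J_\ep$, so the question takes a precise form: \emph{for which drifts $u$ does the commutator $\Ce=[u\cdot\na,J_\ep]$ tend to zero in operator norm, and how fast?}

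Without boundaries, upper bounds for related commutators are known. L\'eger~\cite{Leger} bounded the commutator of a $W^{1,p}$ drift, $p>1$, with the logarithm of the Laplacian, using the estimates of~\cite{SSS}. Had\v zi\'c, Seeger, Smart and Street~\cite{HSSS} proved the $L^\infty\to L^1$ bound when $\na u$ lies in the Hardy space $\HH^1$, and showed that $\HH^1$ cannot be replaced by $L^1$. Huysmans and Said~\cite{HS} estimated the DiPerna--Lions commutator integrated over scales. Recently, Bru\`e, Colombo, De Philippis and Johansson~\cite{BCDJ} derived regularity estimates for Sobolev and Hardy--Sobolev drifts from the heat flow commutator of Ambrosio and Trevisan~\cite{AT}. On bounded domains, Abdo and Lin~\cite[Proposition 3.1]{AL} bounded $(u\cdot\na\psi,\LD^s\psi)_{L^2}$, $0<s<2$, in terms of the supremum of the strain. In the opposite direction, counterexamples for transport commutators of Riesz kernels appear in~\cite{HRS}, and off-diagonal lower bounds for commutators with multiplication operators in~\cite{Hyt}. We are not aware of an earlier two-sided $L^\infty\to L^1$ estimate for a transport commutator.

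We answer the question for all incompressible drifts that are tangent to the boundary and whose strain $S$ is a finite measure. Theorem~\ref{thm:hardy} shows that
\[
|\ln\ep|\,\|\Ce\|_{L^\infty\to L^1}+|S|(\Om)\ \asymp\ \|\MM_{\sqrt\ep}S\|_{L^1}+|S|(\Om),
\]
where $\MM_{\sqrt\ep}$ is a grand maximal function restricted to scales above $\sqrt\ep$. Its proof also shows that the Hardy space condition of~\cite{HSSS} is necessary (Corollary~\ref{cor:converse}). Theorem~\ref{thm:dim} identifies the leading behavior for singular strains. Up to $o(1)$, the norm $\|\Ce\|_{L^\infty\to L^1}$ is comparable to $|S|(\Om)$ times the \emph{codimension} of the measure $|S|$, and the upper constant is $8\pi$ in every dimension. In particular, the norm tends to zero for some drifts outside $W^{1,1}$, but never in the presence of a vortex sheet. Finally, Theorems~\ref{thm:L2} and~\ref{thm:opt} show that
\[
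\lim_{\ep\to0}|\ln\ep|\,\|\Ce\|_{L^2\to L^2}=2\|S\|_{L^\infty},
\]
and that no monotone spectral regularizer of the same resolution improves this constant for any smooth drift.

Our upper bounds start from the identity of~\cite{AT}, and their interior part is in the spirit of~\cite{HSSS,BCDJ}. The boundary is handled by a cancellation against Hessians. The main new step is the lower bound. Grothendieck's theorem converts the operator norm into an integrable weight, and this weight controls the distance from $u$ to the rigid motions at every point and scale.

\subsection{Regularizers and drifts}
Let $\Om\subset\R^d$, $d\ge2$, be a bounded smooth domain with outward normal $n$, and let $\delta(x)=\dist(x,\pa\Om)$. Constants $C_d,c_d$ depend only on $d$, while $C,c$ may depend on $\Om$. Let $w_j$ be the orthonormal eigenfunctions of $-\Delta_D$, with eigenvalues $\lambda_j$, and let $\LD=(-\Delta_D)^{1/2}$. For $a>0$ and $\ep\in(0,1)$ we write
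\begin{equation}
g_a=e^{a\Delta_D}g,\qquad g_a^0=\Gamma_a*g,\qquad J_\ep g=\frac1{|\ln\ep|}\int_\ep^{1/\ep}g_t\,\frac{dt}t,
\end{equation}
where $\Gamma_a$ is the heat kernel of $\R^d$ and $g$ is extended by zero. The Dirichlet heat kernel obeys
\begin{equation}\label{gauss}
\frac{H_D(z,y,a)}{\delta(z)}+|\na_zH_D(z,y,a)|+\sqrt a\,|\na^2_zH_D(z,y,a)|\le Ca^{-\frac{d+1}2}e^{-c\frac{|z-y|^2}a-ca}.
\end{equation}
The derivative bounds follow from~\cite[Chapter IV, \S16]{LSU} for $a\le1$ and from the spectral gap for $a\ge1$. The first term is estimated by $H_D\le\Gamma_a$ if $\delta(z)\ge\sqrt a$, and otherwise by integrating the gradient from the boundary. In particular,
\begin{equation}\label{grad}
\delta^{-1}|g_a|+|\na g_a|+\sqrt a\,|\na^2g_a|\le Ca^{-\frac12}e^{-ca}\|g\|_{L^\infty}.
\end{equation}

By a \emph{drift} we mean a field $u\in L^1(\Om;\R^d)$ such that
\begin{equation}\label{divfree}
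\int_\Om u\cdot\na\phi\,dx=0\qquad\text{for all }\phi\in C^1(\overline\Om),
\end{equation}
and whose strain $S=\frac12(\na u+\na u^T)$ is a finite measure on $\Om$. We measure $S$ in the operator norm and denote its total variation by $\mu=|S|$. We set $\|S\|_{L^\infty}=\infty$ if $S$ has no bounded density. The notation $S[F,G]$ stands for the scalar measure $(\na F\otimes\na G):S$.

We use two standard facts on fields of bounded deformation~\cite[Chapter II]{Temam}. First, $u$ has an integrable trace and Green's formula holds. Hence \eqref{divfree} gives $\tr S=0$ and $u\cdot n=0$, and
\begin{equation}\label{green}
\int_\Om T:dS=-\int_\Om u\cdot(\na\cdot T)\,dx
\end{equation}
for every symmetric $T\in C^1(\overline\Om)$ such that $Tn$ is parallel to $n$ on $\pa\Om$. Second, every ball or cube $U\subset\Om$ satisfies the Korn--Poincar\'e inequality
\begin{equation}\label{korn}
\min_R\int_U|u-R|\,dx\le C_d\diam(U)\,\mu(U).
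\end{equation}
Here and below, $R$ denotes a rigid motion, that is, an affine field with antisymmetric gradient. We also use Hilbert's inequality
\begin{equation}\label{hilbert}
\int_0^\infty\!\!\int_0^\infty\frac{p(a)q(b)}{a+b}\,da\,db\le\pi\|p\|_{L^2(0,\infty)}\|q\|_{L^2(0,\infty)}.
\end{equation}

\subsection{Residuals and commutators}
We define $\Ce g=u\cdot\na J_\ep g-J_\ep\na\cdot(ug)$ through the symmetric form
\begin{equation}\label{form}
(\Ce g,h)=\int_\Om\big(h\,u\cdot\na J_\ep g+g\,u\cdot\na J_\ep h\big)\,dx,\qquad g,h\in L^\infty(\Om),
\end{equation}
and we put $B_\ep(g,h)=|\ln\ep|(\Ce g,h)$. Operator norms are computed on bounded $g,h$. If $\psi$ solves $\pa_t\psi+u\cdot\na\psi+\LD^\alpha\psi=f$, then the PDE residual of~\cite{ACHY}, evaluated at $\psi$ itself, is
\begin{equation}\label{residual}
\pa_tJ_\ep\psi+u\cdot\na J_\ep\psi+\LD^\alpha J_\ep\psi-f=\Ce\psi+(J_\ep f-f).
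\end{equation}
So $\Ce$ describes the residual that remains, in the unforced equation, when the network is exact. Time is only a parameter in \eqref{residual}, and we suppress it.

Two quantities enter our estimates. Cubes are open and parallel to the axes, $\ell(Q)$ is the side of $Q$, and $Q(x,r)$ has center $x$ and side $r$. We call $Q\subset\Om$ \emph{admissible} if $\diam Q\le\frac12\dist(Q,\pa\Om)$. For $\rho\ge0$, let
\begin{equation}
\MM_\rho S(x)=\sup_{Q,\varphi}\frac1{|Q|}\Big|\int\varphi\,dS\Big|,
\end{equation}
where $Q\ni x$ is admissible, $\ell(Q)\ge\rho$, and $\varphi\in C^1_c(Q)$ satisfies $\ell(Q)\|\na\varphi\|_{L^\infty}\le1$. An empty supremum is zero. We write $S\in\HH^1(\Om)$ if $\MM_0S\in L^1(\Om)$; see~\cite{Miyachi} for Hardy spaces on open sets. If $\mu\ne0$, we also let
\begin{equation}
\dd(\rho)=\frac1{\ln\rho}\sum_Qp_Q\ln p_Q,\qquad p_Q=\frac{\mu(Q)}{\mu(\Om)},
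\end{equation}
where the sum runs over the grid cells $\rho(j+[0,1)^d)$, $j\in\mathbb Z^d$, with $p_Q>0$. The limit of $\dd(\rho)$ as $\rho\to0$, when it exists, is the information dimension of $\mu$~\cite{Renyi}. Counting cells shows that $\limsup_{\rho\to0}\dd(\rho)\le d$.

\subsection{Organization of the paper}
Section~\ref{sec:prop} expresses the commutator in terms of the strain and isolates the effect of the boundary. Section~\ref{sec:hardy} contains the two-sided Hardy space estimate, and Section~\ref{sec:dim} relates the commutator to the dimension of the strain. The exact $L^2$ constant and its optimality are obtained in Section~\ref{sec:L2}. Section~\ref{sec:end} collects some remaining questions, and Appendix~\ref{app} proves a scalar inequality.

\section{Properties of the Commutator}\label{sec:prop}

This section prepares three tools for the later estimates. The first is the identity of Ambrosio and Trevisan~\cite{AT}, which acquires no boundary term under Dirichlet conditions:

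\begin{prop}\label{prop:id}
For every drift and all $g,h\in L^\infty(\Om)$,
\begin{equation}\label{id}
B_\ep(g,h)=2\iint_{\substack{a,b>0\\ \ep<a+b<1/\ep}}\Big(\int_\Om S[g_a,h_b]\Big)\frac{da\,db}{a+b}.
\end{equation}
\end{prop}

\begin{proof}
Fix $t>0$. For $0<a<t$, put $F=g_a$, $G=h_{t-a}$ and
\[
\mathcal I(a)=\int G\,u\cdot\na F=-\int F\,u\cdot\na G.
\]
The two expressions give $\mathcal I(t-)-\mathcal I(0+)=\int(h\,u\cdot\na g_t+g\,u\cdot\na h_t)$. The tensor
\begin{equation}\label{T}
T=\na F\otimes\na G+\na G\otimes\na F-(\na F\cdot\na G)I
\end{equation}
has divergence $\Delta G\,\na F+\Delta F\,\na G$. On $\pa\Om$ both gradients are normal, so $Tn$ is parallel to $n$. By \eqref{divfree}, \eqref{green} and $\tr S=0$,
\[
\mathcal I'(a)=-\int u\cdot(\Delta G\,\na F+\Delta F\,\na G)=\int T:dS=2\int S[F,G].
\]
We integrate in $a$ and then against $dt/t$. The integrals converge absolutely by \eqref{grad}.
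\end{proof}

The gradients in \eqref{id} do not vanish on $\pa\Om$. Nevertheless, one gains a factor of the distance to the boundary:

\begin{prop}\label{prop:bdry}
Let $F,G,\zeta\in C^\infty(\overline\Om)$ with $F=G=0$ on $\pa\Om$. Suppose that $A\ge1$ and that $r,p,q$ are positive continuous functions such that, on $\Om\cap\supp\zeta$,
\begin{gather*}
\delta\le Ar,\qquad|\zeta|+r|\na\zeta|+r^2|\na^2\zeta|\le A,\\
\delta^{-1}|F|+|\na F|+r|\na^2F|\le p,\qquad\delta^{-1}|G|+|\na G|+r|\na^2G|\le q.
\end{gather*}
Then
\[
\Big|\int_\Om\zeta\,S[F,G]\Big|\le C_dA^2\int_{\Om\cap\supp\zeta}\frac\delta r\,pq\,d\mu.
\]
\end{prop}

\begin{proof}
The gradient of $\phi=\zeta FG$ vanishes on $\pa\Om$, so $(\na^2\phi)n$ is parallel to $n$. By \eqref{green} and \eqref{divfree},
\[
\int\na^2\phi:dS=-\int u\cdot\na\Delta\phi=0.
\]
When we expand $\na^2\phi$, the terms with one derivative on each of $F$ and $G$ contribute $2\int\zeta S[F,G]$. Every other term contains an undifferentiated factor $F$ or $G$, and is at most $C_dA^2(\delta/r)pq$.
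\end{proof}

We next compare $B_\ep$ with its counterpart in the whole space. Set
\begin{gather*}
\sigma(x,y)=(u(x)-u(y))\cdot(x-y),\qquad k_\ep(z)=\int_\ep^{1/\ep}\Gamma_t(z)\,\frac{dt}{2t^2},\\
B^0_\ep(g,h)=-\iint k_\ep(x-y)\,\sigma(x,y)\,g(y)h(x)\,dx\,dy.
\end{gather*}
Adding a rigid motion to $u$ does not change $\sigma$.

\begin{prop}\label{prop:kernel}
There is a function $\omega\ge0$, independent of $\ep$, with $\|\omega\|_{L^1(\Om)}\le C\mu(\Om)$ and the following property. If $Q$ is admissible, $x_0\in Q$ and $|g|,|h|\le\one_Q$, then
\[
|B_\ep(g,h)-B_\ep^0(g,h)|\le|Q|\,\omega(x_0).
\]
\end{prop}

\begin{proof}
Put $\delta_0=\delta(x_0)$, $r(z)=\delta_0+|z-x_0|$ and $\omega_0(x_0)=\int\delta\,r^{-d-1}d\mu$. Since $\delta(z)\le r(z)$, we have $2r(z)\ge\delta(z)+|z-x_0|$, and Fubini's theorem gives $\|\omega_0\|_{L^1}\le C_d\mu(\Om)$. We prove the claim with $\omega=C\omega_0$. Let
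\[
p_a=|Q|(r^2+a)^{-\frac{d+1}2},\qquad e_{a,b}=a^{-\frac12}p_b+b^{-\frac12}p_a.
\]
As $|Q|\le r^d$, we have $p_a\le a^{-1/2}$ and $p_ap_b\le e_{a,b}$. Moreover,
\begin{equation}\label{eab}
\int_0^\infty\!\!\int_0^\infty e_{a,b}\,\frac{da\,db}{a+b}=2\pi\int_0^\infty b^{-\frac12}p_b\,db=C_d|Q|r^{-d}.
\end{equation}
The cube $Q$ lies in $B(x_0,\delta_0/2)$. Let $D=B(x_0,\frac34\delta_0)$, and take $\chi\in C_c^\infty(D)$ equal to $1$ on $B(x_0,\frac58\delta_0)$, with $|\na^j\chi|\le C_d\delta_0^{-j}$ for $j\le2$. On $D$, both $\delta$ and $r$ are comparable to $\delta_0$, so $\delta_0^{-d}\mu(D)\le C_d\,\omega_0(x_0)$.

\step{Step 1. Localization.}
If $z\in\supp(1-\chi)$ and $y\in Q$, then $|z-y|\ge r(z)/13$. By \eqref{gauss}, Proposition~\ref{prop:bdry} applies to $g_a,h_b$ and $\zeta=1-\chi$, with $p=Cp_a$ and $q=Cp_b$. In view of \eqref{eab}, replacing $S$ by $\chi S$ in \eqref{id} causes an error of at most $C|Q|\omega_0(x_0)$.

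\step{Step 2. Change of semigroup.}
We claim that $|\na(g_a-g_a^0)|\le Cp_a$ on $D$. For $a\ge\delta_0^2$ this follows from \eqref{gauss}. For $a\le\delta_0^2$, note that $g_a-g_a^0$ solves the heat equation in $\Om$ with zero initial data and with boundary values bounded by $C_d|Q|\delta_0^{-d}$. We extend it by zero to negative times, and the claim follows from the maximum principle and the interior gradient estimate. The same bound holds for $h$. Together with \eqref{grad}, it gives
\[
|\na g_a\otimes\na h_b-\na g_a^0\otimes\na h_b^0|\le Ce_{a,b}\quad\text{on }D.
\]
Replacing $\chi S[g_a,h_b]$ by $\chi S[g_a^0,h_b^0]$ therefore causes an error of at most $C|Q|\delta_0^{-d}\mu(D)$.

\step{Step 3. Identification of the kernel.}
Choose $R$ as in \eqref{korn} for the ball $D$, and set $v=\chi(u-R)$. Then $\na\cdot v=(u-R)\cdot\na\chi$ vanishes on $Q$. We repeat the computation of Proposition~\ref{prop:id} in $\R^d$ for $v$, with $F=g_a^0$, $G=h_b^0$, $b=t-a$ and $T$ as in \eqref{T}. It yields
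\[
\int\big(h\,v\cdot\na g_t^0+g\,v\cdot\na h_t^0\big)
=\int_0^t\Big(2\int\chi S[F,G]+\int(u-R)\cdot(T-G\Delta F\,I)\na\chi\Big)da.
\]
Since $\na\Gamma_t(z)=-z\Gamma_t(z)/(2t)$ and $v=u-R$ on $Q$, the integral of the left-hand side over $[\ep,1/\ep]$ against $dt/t$ is $B^0_\ep(g,h)$. On $\supp\na\chi$ we have $|T|\le Cp_ap_b$, $|\Delta F|\le Cp_a/r$ and $|G|\le C|Q|(r^2+b)^{-d/2}\le Crb^{-1/2}$. Also $\int|u-R||\na\chi|\le C_d\mu(D)$. By \eqref{eab}, the last term contributes at most $C|Q|\delta_0^{-d}\mu(D)$.
\end{proof}

\section{Hardy Space Estimates}\label{sec:hardy}

We now determine the norm of $\Ce$ from $L^\infty$ to $L^1$. The lower bound requires us to recover $u$ from $\sigma$ by testing on a set whose shape we do not control. The next proposition shows that the measure of this set is all that matters.

\begin{prop}\label{prop:rigid}
Let $Q\subset\Om$ be a cube of side $\ell$, and let $E\subset Q$ with $|E|\ge|Q|/2$. If
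\[
\Big|\iint\sigma(x,y)g(y)h(x)\,dx\,dy\Big|\le A\ell^{2d+2}\qquad\text{whenever }|g|,|h|\le\one_E,
\]
then $\min_R\int_E|u-R|\le C_dA\ell^{d+1}$.
\end{prop}

\begin{proof}
By scaling and translation, assume that $\ell=1$ and $\int_Ey\,dy=0$. A slab of width $s$ meets $Q$ in measure at most $C_ds$, so $\Sigma=\int_Ey\otimes y\,dy\ge c_dI$. After subtracting a rigid motion, we may assume that $\int_Eu\cdot R=0$ for all $R$. This means that $\int_Eu=0$ and that $P=\int_Eu(y)\otimes y\,dy$ is symmetric. Expanding $\sigma$, we find
\[
\int_E\sigma(x,y)\,y\,dy=-\Sigma u(x)-Px+v_0
\]
for a constant vector $v_0$. The hypothesis, with $g$ a multiple of $y_i\one_E$, gives $\int_E|\Sigma u+Px-v_0|\le C_dA$. As $\Sigma u+Px$ has mean zero on $E$, it follows that $|v_0|\le C_dA$ and
\begin{equation}\label{affine}
\int_E|\Sigma u+Px|\,dx\le C_dA.
\end{equation}
Taking first moments, we get $|\Sigma P+P\Sigma|\le C_dA$. Since $(\Sigma P+P\Sigma):P\ge2c_d\,P:P$, we conclude that $|P|\le C_dA$. Then \eqref{affine} gives $\int_E|u|\le C_dA$.
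\end{proof}

\begin{Thm}\label{thm:hardy}
There is $\ep_0=\ep_0(\Om)>0$ such that, for every drift and every $\ep<\ep_0$,
\begin{equation}\label{main}
c_d\|\MM_{\sqrt\ep}S\|_{L^1}-C\mu(\Om)\le|\ln\ep|\,\|\Ce\|_{L^\infty\to L^1}\le C_d\|\MM_{\sqrt\ep}S\|_{L^1}+C\mu(\Om).
\end{equation}
In particular, $\|\Ce\|_{L^\infty\to L^1}=O(1/|\ln\ep|)$ as $\ep\to0$ if and only if $S\in\HH^1(\Om)$.
\end{Thm}

\begin{proof}
The last assertion follows from \eqref{main} by monotone convergence. Put $\rho=\sqrt\ep$. Steps 1 and 2 prove the upper bound, and Steps 3--5 prove the lower bound.

\step{Step 1. Small times and the boundary layer.}
Let $|g|,|h|\le1$. By symmetry, it suffices to estimate the part $a\le b$ of \eqref{id}, in which $b\ge\ep/2$. By \eqref{grad}, the region $a\le2\ep$ contributes at most
\begin{equation}\label{small}
C\mu(\Om)\int_0^{2\ep}a^{-\frac12}da\int_{\ep/2}^\infty b^{-\frac32}db\le C\mu(\Om).
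\end{equation}
For $a>2\ep$, put $r=\sqrt a$. Let $\kappa=3\sqrt d$ and $\Om_s=\{x\in\Om:\delta(x)>\kappa s\}$. Fix a nonnegative $\varphi\in C_c^\infty(Q(0,1))$ of integral one, let $\varphi_r=r^{-d}\varphi(\cdot/r)$, and decompose
\[
1=\zeta_1+\zeta_2+\zeta_3,\qquad\zeta_2=\varphi_r*\one_{\Om_r\setminus\Om_{\sqrt b}},\qquad\zeta_3=\varphi_r*\one_{\Om_{\sqrt b}}.
\]
On $\Om\cap\supp\zeta_1$ we have $\delta\le2\kappa r$. By \eqref{grad}, Proposition~\ref{prop:bdry} applies with $p=Ca^{-1/2}$ and $q=Cb^{-1/2}$. Thus $\zeta_1$ contributes at most
\[
C\int_\Om\int_{\delta^2/4\kappa^2}^\infty\int_a^\infty\frac{\delta}{a\,b^{3/2}}\,db\,da\,d\mu\le C\mu(\Om).
\]
On $\supp\zeta_2$ we have $\sqrt a\le\delta\le2\kappa\sqrt b$. Hence $\zeta_2$ contributes at most
\[
C\int_\Om\int_0^{\delta^2}a^{-\frac12}da\int_{\delta^2/4\kappa^2}^\infty b^{-\frac32}db\,d\mu\le C\mu(\Om).
\]

\step{Step 2. The interior.}
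For $x\in\Om_{\sqrt a}$, define
\[
D_ag(x)=\sup_{Q(x,\sqrt a)}\big(|\na g_a|+\sqrt a\,|\na^2g_a|\big),
\]
and set $D_ag(x)=0$ for other $x\in\R^d$. Interior estimates for the heat equation give
\[
D_ag(x)^2\le C_d\,a^{-1-\frac d2}\int_{a/2}^a\int_{Q(x,2\sqrt a)\cap\Om}|\na g_s|^2\,dz\,ds.
\]
Let $Q\subset\R^d$ be any cube, of side $\ell$. Testing the heat equation with $g_s$ times the square of a cutoff gives $\int_0^{\ell^2}\!\int_{3Q\cap\Om}|\na g_s|^2\le C_d|Q|$. Consequently,
\begin{equation}\label{carleson}
D_ag\le C_da^{-\frac12},\qquad\int_0^{\ell^2}\!\!\int_Q(D_ag)^2\,dx\,da\le C_d|Q|,
\end{equation}
and likewise for $h$. The function $\widetilde D_ah=\int_a^\infty D_bh\,db/b$ also satisfies the second bound. Indeed, the part $b\ge\ell^2$ is at most $C_d/\ell$, and the remaining part is controlled by Hardy's inequality in $L^2(da)$. Therefore $d\nu=D_ag\,\widetilde D_ah\,dx\,da$ satisfies $\nu(Q\times(0,\ell^2))\le C_d|Q|$ for all cubes. By Carleson's lemma~\cite[Chapter II, \S2]{SteinHA},
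\begin{equation}\label{tent}
\nu\{(x,a):Q(x,\sqrt a)\subset O\}\le C_d|O|\qquad\text{for every open }O\subset\R^d.
\end{equation}
If $x\in\Om_{\sqrt b}$ and $2\ep<a\le b$, then $Q(x,r)$ is admissible and $r\ge\rho$. Hence
\[
\Big|\int\varphi_r(\cdot-x)\,S[g_a,h_b]\Big|\le C_d\,D_ag(x)\,D_bh(x)\inf_{Q(x,r)}\MM_\rho S.
\]
It follows that $\zeta_3$ contributes at most $C_d\int\inf_{Q(x,\sqrt a)}\MM_\rho S\,d\nu(x,a)$. Applying \eqref{tent} to the open sets $\{\MM_\rho S>\lambda\}$ and integrating in $\lambda$, we bound this by $C_d\|\MM_\rho S\|_{L^1}$.

\step{Step 3. Construction of a weight.}
Write $\|B_\ep\|=|\ln\ep|\,\|\Ce\|_{L^\infty\to L^1}$. We apply Grothendieck's theorem~\cite[Section 2]{Pisier} to the bounded form $B_\ep$ on $C(\overline\Om)\times C(\overline\Om)$. It provides probability measures $\pi_1,\pi_2$ on $\overline\Om$ such that
\[
|B_\ep(g,h)|\le K_G\|B_\ep\|\,\|g\|_{L^2(\pi_1)}\|h\|_{L^2(\pi_2)},
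\]
where $K_G$ is an absolute constant. By \eqref{form}, the form $B_\ep$ has a kernel in $L^1(\Om\times\Om)$. The inequality thus extends to bounded Borel functions by dominated convergence. Its left-hand side is unchanged if we set $g=h=0$ on a Lebesgue null set, so the singular parts of $\pi_1$ and $\pi_2$ can be discarded. Let $W$ be the density of the absolutely continuous part of $K_G\|B_\ep\|(\pi_1+\pi_2)$. Then, for every measurable $E\subset\Om$,
\begin{equation}\label{weight}
\|W\|_{L^1}\le2K_G\|B_\ep\|,\qquad|B_\ep(g,h)|\le\int_EW\quad\text{if }|g|,|h|\le\one_E.
\end{equation}
Let $K\ge2$ be an integer, to be chosen in terms of $d$, and let $\eta=\frac12K^{-d}$. With $M$ the uncentered Hardy--Littlewood maximal operator over cubes, define
\begin{equation}\label{V}
V=\eta^{-2}\big(M\sqrt W\big)^2+\omega,\qquad\text{so that}\qquad\|V\|_{L^1(\Om)}\le C_d\eta^{-2}\|B_\ep\|+C\mu(\Om).
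\end{equation}

\step{Step 4. Rigidity on most of a cube.}
Let $Q$ be admissible with side $\ell\ge\rho$, and let $x_0\in Q$. The set
\[
E=\Big\{y\in Q:\sqrt{W(y)}\le\frac1{\eta|Q|}\int_Q\sqrt W\Big\}
\]
satisfies $|Q\setminus E|\le\eta|Q|$. By \eqref{weight} and Proposition~\ref{prop:kernel},
\begin{equation}\label{B0}
|B^0_\ep(g,h)|\le|Q|\,V(x_0)\qquad\text{whenever }|g|,|h|\le\one_E.
\end{equation}
We now remove the factor $k_\ep$. For $|z|\le2\diam\Om$ and $\ep<\ep_0(\Om)$, we have
\[
k_\ep(z)\ge c_d(\rho+|z|)^{-d-2},\qquad|\na^jk_\ep(z)|\le C_d(\rho+|z|)^{-d-2-j}\quad(0\le j\le d+1).
\]
The first bound comes from the times $t$ between $\ep+|z|^2$ and $2(\ep+|z|^2)$. Let $\chi\in C_c^\infty((-2,2)^d)$ equal $1$ on $[-1,1]^d$. Since $\ell\ge\rho$, the function $\chi(z)/k_\ep(\ell z)$ has $C^{d+1}$ norm at most $C_d\ell^{d+2}$. Fourier inversion gives
\[
\frac1{k_\ep(x-y)}=\int_{\R^d}\gamma(\xi)e^{i\xi\cdot x}e^{-i\xi\cdot y}\,d\xi\quad(x,y\in Q),\qquad\|\gamma\|_{L^1}\le C_d\ell^{d+2}.
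\]
We apply \eqref{B0} to the real and imaginary parts of $e^{-i\xi\cdot y}g$ and $e^{i\xi\cdot x}h$, and integrate in $\xi$. This verifies the hypothesis of Proposition~\ref{prop:rigid} with $A=C_dV(x_0)$. Hence there is a rigid motion $R$ such that
\begin{equation}\label{onE}
\int_E|u-R|\le C_d\,\ell^{d+1}V(x_0).
\end{equation}

\step{Step 5. Conclusion.}
We remove the exceptional set by an absorption argument of the type used in~\cite{FS}. Put
\[
\beta(Q)=\ell(Q)^{-d-1}\min_R\int_Q|u-R|,
\]
and let $\beta^*(x)$ be the supremum of $\beta(Q)$ over admissible $Q\ni x$ with $\ell(Q)\ge\rho$. Integration by parts gives $\MM_\rho S\le\beta^*$. By \eqref{korn}, $\beta^*$ is bounded and hence integrable.

Take $Q,x_0,E,R$ as in Step 4. Divide $Q$ into $K^d$ equal cubes $P$, and let $R_P$ attain $\beta(P)$. Each $P$ is admissible, and $|P\cap E|\ge|P|/2$. The slab estimate in the proof of Proposition~\ref{prop:rigid} shows that $\int_P|L|\le C_d\int_{P\cap E}|L|$ for every affine $L$. Taking $L=R_P-R$, we get
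\[
\int_P|u-R|\le C_d\int_P|u-R_P|+C_d\int_{P\cap E}|u-R|.
\]
We sum over $P$ and use \eqref{onE} to obtain
\[
\beta(Q)\le C_dV(x_0)+C_dK^{-d-1}\sum_P\beta(P).
\]
Let $s=2d/(2d+1)<1$. If $\ell\ge K\rho$, then $\beta(P)\le\inf_P\beta^*$, and so
\[
\sum_P\beta(P)\le\Big(\sum_P\beta(P)^s\Big)^{1/s}\le K^{d+\frac12}\big(M[(\beta^*)^s](x_0)\big)^{1/s}.
\]
If $\rho\le\ell<K\rho$, we estimate $\beta(Q)$ directly by \eqref{korn}. Altogether,
\[
\beta^*(x_0)\le C_dV(x_0)+C_dK^{-\frac12}\big(M[(\beta^*)^s](x_0)\big)^{1/s}+C_d\rho^{-d}\mu\big(Q(x_0,2K\rho)\big).
\]
Since $M$ is bounded on $L^{1/s}$, integration over $\Om$ gives
\[
\|\beta^*\|_{L^1}\le C_d\|V\|_{L^1}+C_dK^{-\frac12}\|\beta^*\|_{L^1}+C_dK^d\mu(\Om).
\]
We choose $K$ with $C_dK^{-1/2}\le\frac12$ and absorb the middle term. The lower bound follows from \eqref{V}.
\end{proof}

The lower bound also applies to the forms of~\cite{HSSS},
\[
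\mathfrak S_{r_1,r_2}(g,h)=\iint_{r_1<|x-y|<r_2}\frac{\sigma(x,y)}{|x-y|^{d+2}}\,g(y)h(x)\,dx\,dy.
\]

\begin{cor}\label{cor:converse}
Let $u\in L^1(\R^d;\R^d)$ be compactly supported and divergence-free, with strain a finite measure. The forms $\mathfrak S_{r_1,r_2}$, $0<r_1<r_2<\infty$, are uniformly bounded on $L^\infty\times L^\infty$ if and only if $\na u\in\HH^1(\R^d)$.
\end{cor}

\begin{proof}
Sufficiency is~\cite[Theorem 2.2]{HSSS}. Conversely, the substitution $t=\tau|z|^2$ gives
\[
k_\ep(z)=|z|^{-d-2}\int_0^\infty\one_{\{\ep<\tau|z|^2<1/\ep\}}\,\Gamma_\tau(e_1)\,\frac{d\tau}{2\tau^2}.
\]
Thus $-B^0_\ep$ is an integral of forms $\mathfrak S_{r_1,r_2}$ against a fixed finite measure, and it is bounded uniformly in $\ep$. Let $\Om$ be a ball containing $\supp u$. Steps 3--5 above, with $B^0_\ep$ in place of $B_\ep$, give $\MM_0S\in L^1(\Om)$. With $\varphi$ as in Step 1 and $r_0$ small, $|\varphi_r*S|$ is at most $C_d\MM_0S$ for $r\le r_0$. For $r\ge r_0$ it is at most $|\na\varphi_r|*|u|=O((1+|x|)^{-d-1})$, uniformly in $r$. Hence $S\in\HH^1(\R^d)$. Finally, $\Delta u=2\na\cdot S$, and the Riesz transforms preserve $\HH^1(\R^d)$.
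\end{proof}

\section{Dimension Estimates}\label{sec:dim}

The quantity $\|\MM_\rho S\|_{L^1}$ is sensitive to cancellations in $S$. In this section we show that these cancellations are invisible at the order $|\ln\rho|$, so that the convergence of $\Ce$ is decided by the concentration of $\mu$ alone.

\begin{Thm}\label{thm:dim}
For every drift with $\mu\ne0$, as $\ep\to0$,
\begin{equation}
c_d\,\mu(\Om)\big(d-\dd(\sqrt\ep)\big)-o(1)\le\|\Ce\|_{L^\infty\to L^1}\le8\pi\,\mu(\Om)\big(d-\dd(\sqrt\ep)\big)+o(1).
\end{equation}
In particular, $\|\Ce\|_{L^\infty\to L^1}\to0$ if and only if $\mu$ has information dimension $d$.
\end{Thm}

\begin{proof}
We normalize $\mu(\Om)=1$ and put $\rho=\sqrt\ep$ and $\mathcal E=(d-\dd(\rho))|\ln\rho|$. Error terms may depend on $u$.

\step{Step 1. Removal of cancellations.}
Fix $\tau>0$. By duality, there is a symmetric matrix field $\Theta\in C_c^\infty(\Om)$, of trace norm at most $1$, such that $\int\Theta:dS\ge1-\tau$. Then $\nu=\mu-\Theta:S$ is a nonnegative measure of mass at most $\tau$. Choose $r_0\le1$ so small that $r_0\|\na\Theta\|_{L^\infty}\le1$ and that all cubes of side at most $2r_0$ meeting $\supp\Theta$ are admissible. We test $\mu=\Theta:S+\nu$ with a cutoff in $C_c^1(Q(x,2r))$ that equals $1$ on $Q(x,r)$. For $x\in\R^d$ and $\rho\le r\le r_0$, this gives
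\[
r^{-d}\mu(Q(x,r))\le C_d\MM_\rho S(x)+r^{-d}\nu(Q(x,2r)).
\]
Let $\mu^*(x)$ be the supremum of the left-hand side over these $r$. Bounding the supremum of the last term by a sum over dyadic $r$, we obtain for small $\rho$
\begin{equation}\label{mustar}
\|\mu^*\|_{L^1(\R^d)}\le C_d\|\MM_\rho S\|_{L^1}+C_d\tau|\ln\rho|.
\end{equation}

\step{Step 2. The lower bound.}
We use Stein's $L\log L$ argument~\cite{SteinLlogL}. The density $\Psi=\rho^{-d}\sum_Qp_Q\one_Q$ satisfies $\int\Psi\ln\Psi=\mathcal E$. Let $\Psi^*$ be its maximal function over the nested grids of sides $\rho,2\rho,4\rho,\dots,r_1$, where $r_0/4<r_1\le r_0/2$. Then $\Psi^*\le2^d\mu^*$. If $\lambda\ge r_1^{-d}$, each maximal cell on which the mean of $\Psi$ exceeds $\lambda$ has a parent with mean at most $\lambda$. Therefore
\[
\int_{\{\Psi>\lambda\}}\Psi\le2^d\lambda\,|\{\Psi^*>\lambda\}|.
\]
Integrating against $d\lambda/\lambda$, we get $\mathcal E\le4^d\|\mu^*\|_{L^1}+d\ln(4/r_0)$. By \eqref{mustar} and Theorem~\ref{thm:hardy},
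\[
d-\dd(\rho)\le C_d\|\Ce\|_{L^\infty\to L^1}+C_d\tau+o(1).
\]
Since $\tau$ is arbitrary, this proves the lower bound.

\step{Step 3. Reduction to a square function.}
Let $|g|,|h|\le1$. All errors below are uniform in $g$ and $h$. By \eqref{small} and \eqref{grad}, the regions $\min(a,b)\le2\ep$ and $\max(a,b)\ge2$ contribute $O(1)$ to \eqref{id}. Hence \eqref{hilbert} gives
\begin{equation}\label{square}
|B_\ep(g,h)|\le2\pi\sqrt{\mathcal A(g)\mathcal A(h)}+O(1),\qquad\mathcal A(g)=\int_{2\ep}^2\int|\na g_a|^2\,d\mu\,da.
\end{equation}
The function $g_a-g_a^0$ is bounded by $2$ and solves the heat equation in $\Om$ with zero initial data. Interior estimates and \eqref{grad} yield $\sqrt a\,|\na(g_a-g_a^0)|\le C\min(1,\sqrt a/\delta)$. The $\mu$-integral of the right-hand side tends to zero with $a$. Replacing $g_a$ by $g_a^0$ thus changes $\mathcal A(g)$ by $o(|\ln\ep|)$. Put $\Phi_a=\Gamma_a*\mu$. Since $|\na g^0_{2a}|^2\le\Gamma_a*|\na g_a^0|^2$, we arrive at
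\begin{equation}\label{AY}
\mathcal A(g)\le2Y+o(|\ln\ep|),\qquad Y=\int_\ep^1\int_{\R^d}|\na g_a^0|^2\,\Phi_a\,dx\,da.
\end{equation}

\step{Step 4. The upper bound.}
As in the duality proof of the Littlewood--Paley inequality~\cite{SteinLP}, we let the weight evolve together with the function:
\[
\frac d{da}\int(g_a^0)^2\Phi_a=-2\int|\na g_a^0|^2\Phi_a-4\int g_a^0\,\na g_a^0\cdot\na\Phi_a\le-\int|\na g_a^0|^2\Phi_a+4\int\frac{|\na\Phi_a|^2}{\Phi_a}.
\]
The last integral equals $-\frac d{da}\int\Phi_a\ln\Phi_a$. Hence $Y\le4\int\Phi_\ep\ln\Phi_\ep+O(1)$.

Write $\Phi_\ep=\sum_Qp_Q\Phi^Q$, where $\Phi^Q=p_Q^{-1}\Gamma_\ep*(\one_Q\mu)$ and $Q$ runs over the grid cells of side $\rho$ with $p_Q>0$. These are probability densities with $\sum_Q\rho^d\Phi^Q\le C_d$. By Jensen's inequality,
\[
\int\Phi_\ep\ln\Phi_\ep-\mathcal E=\sum_Q\int p_Q\Phi^Q\ln\frac{\rho^d\Phi_\ep}{p_Q}\le\ln\sum_Q\int\rho^d\Phi^Q\Phi_\ep\le\ln C_d.
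\]
Thus $Y\le4\mathcal E+O(1)$. By \eqref{square} and \eqref{AY}, $|B_\ep(g,h)|\le16\pi\mathcal E+o(|\ln\ep|)$. As $|\ln\ep|=2|\ln\rho|$, this is the upper bound.
\end{proof}

\begin{rem}
Suppose that $0\in\Om$, and write $x'=(x_1,x_2)$. Let $\nu$ be a singular probability measure of exact dimension $s\in[0,1]$, compactly supported in a short interval $(0,r_0)$. Let $\chi\in C_c^\infty(\Om)$ be radial and equal to $1$ on $B(0,r_0)$. Then
\[
u(x)=\chi(x)\,\nu([0,|x'|])\,(-x_2,x_1,0,\dots,0)
\]
is a drift in $BV\setminus W^{1,1}$, and the singular part $\mu_{\rm sing}$ of $\mu$ has exact dimension $d-1+s$. The exact dimension of a measure is also its information dimension~\cite{Young}, and entropy is affine on mixtures of two measures up to an error of $\ln2$. Hence $\mu(\Om)(d-\dd(\rho))\to(1-s)\mu_{\rm sing}(\Om)$. The commutator therefore tends to zero in norm exactly when $s=1$. A Dirac mass $\nu$ corresponds to a vortex sheet.
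\end{rem}

\section{Optimal $L^2$ Estimates}\label{sec:L2}

On $L^2$, the asymptotic norm of the commutator can be computed exactly. We first find its value and then compare $J_\ep$ with other functions of $\LD$.

\begin{Thm}\label{thm:L2}
For every drift,
\[
\lim_{\ep\to0}|\ln\ep|\,\|\Ce\|_{L^2\to L^2}=2\|S\|_{L^\infty}\in[0,\infty].
\]
Moreover, $|\ln\ep|\,\|\Ce\|_{L^2\to L^2}\le(2+Ce^{-c/\ep})\|S\|_{L^\infty}$ for all $\ep\in(0,1)$.
\end{Thm}

\begin{proof}
\textbf{Step 1. The upper bound.}
Assume that $\|S\|_{L^\infty}=1$, so that
\begin{equation}\label{CS}
2\Big|\int S[F,G]\Big|\le2\|\LD F\|_{L^2}\|\LD G\|_{L^2}\le\|\LD F\|_{L^2}^2+\|\LD G\|_{L^2}^2
\end{equation}
for $F,G\in H_0^1(\Om)$. Let $\|g\|_{L^2}=\|h\|_{L^2}=1$, and put $z_j=(g,w_j)^2+(h,w_j)^2$, so that $\sum_jz_j=2$. We have $\|\LD g_a\|_{L^2}\le a^{-1/2}e^{-\lambda_1a/2}$, and likewise for $h$. Dropping the restriction $a+b<1/\ep$ thus changes \eqref{id} by at most $2\pi\int_{1/\ep}^\infty e^{-\lambda_1t/2}dt/t\le Ce^{-c/\ep}$. With $t=a+b$, we split the remaining kernel as
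\[
\frac{\one_{\{t>\ep\}}}t=\int_0^{1/\ep}e^{-st}\,ds+\frac1\ep\,\upsilon\Big(\frac t\ep\Big),\qquad\upsilon(t)=\frac{e^{-t}-\one_{\{t\le1\}}}t.
\]
The first term produces resolvents, as in~\cite{AL}. By \eqref{CS}, its contribution satisfies
\[
\Big|2\int_0^{1/\ep}\!\!\int S\big[(s-\Delta_D)^{-1}g,(s-\Delta_D)^{-1}h\big]\,ds\Big|
\le\sum_jz_j\int_0^{1/\ep}\frac{\lambda_j\,ds}{(s+\lambda_j)^2}=\sum_j\frac{z_j}{1+\ep\lambda_j}.
\]
Let $\Upsilon(a)=\int_a^\infty|\upsilon|$. By \eqref{CS} and Proposition~\ref{prop:scalar}, the second term contributes at most
\[
\int_0^\infty\Upsilon\Big(\frac a\ep\Big)\big(\|\LD g_a\|_{L^2}^2+\|\LD h_a\|_{L^2}^2\big)da
=\sum_jz_j\,\ep\lambda_j\int_0^\infty\Upsilon(a)e^{-2\ep\lambda_ja}\,da\le\sum_j\frac{z_j\,\ep\lambda_j}{1+\ep\lambda_j}.
\]
The two bounds add up to $2$.

\step{Step 2. The lower bound.}
Now let $u$ be any drift. Take a real $\phi\in C_c^\infty(\Om)$ and a unit vector $\xi$, and put $g=\phi e^{iN\xi\cdot x}$ for $N\ge1$. Duhamel's formula reads
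\[
g_a-e^{-aN^2}g=\int_0^ae^{-sN^2}e^{(a-s)\Delta_D}(\Delta+N^2)g\,ds,
\]
and $\|(\Delta+N^2)g\|_{L^\infty}=O(N)$. By \eqref{grad} and Young's inequality $L^{4/3}*L^{4/3}\subset L^2$,
\[
\na g_a=iN\xi\,e^{-aN^2}g+O(N^{-1/2})\qquad\text{in }L^2\big((0,\infty);L^\infty(\Om)\big).
\]
The main term is bounded in this space, and $\iint N^2e^{-(a+b)N^2}(a+b)^{-1}da\,db=1$. We extend $B_\ep$ bilinearly to complex functions. Then \eqref{id} and \eqref{hilbert} give
\[
\lim_{N\to\infty}\lim_{\ep\to0}B_\ep(g,\bar g)=2\int\phi^2\,(\xi\otimes\xi):dS.
\]
By symmetry, $B_\ep(g,\bar g)=B_\ep(\operatorname{Re}g,\operatorname{Re}g)+B_\ep(\operatorname{Im}g,\operatorname{Im}g)$. Suppose that $\liminf|\ln\ep|\,\|\Ce\|_{L^2\to L^2}=2A$ is finite. Then $|\int\phi^2(\xi\otimes\xi):dS|\le A\int\phi^2dx$ for all $\phi$ and $\xi$. Since $S$ is symmetric, it has a density of operator norm at most $A$.
\end{proof}

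In particular, when $f=0$ and the drift is Lipschitz, the residual \eqref{residual} is bounded in $L^2$ by $(2+Ce^{-c/\ep})\|S\|_{L^\infty}\|\psi\|_{L^2}/|\ln\ep|$, with no derivative of $\psi$. The next theorem shows that a different monotone multiplier cannot improve the commutator bound. Its hypotheses cover $J_\ep$, the heat operator $e^{\ep\Delta_D}$, the resolvent $(I-\ep\Delta_D)^{-1}$ and the Galerkin projection onto $\{\lambda_j\le1/\ep\}$.

\begin{Thm}\label{thm:opt}
Let $u\in C^\infty(\overline\Om)$ be a drift. For small $\ep$, let $m_\ep:(0,\infty)\to[0,A]$ be nonincreasing, where $A$ is fixed. Assume that
\[
\lim_{\ep\to0}m_\ep(s)=1,\qquad s\,m_\ep(s)\le A\ep^{-\frac12}\qquad\text{for every }s>0.
\]
Then $T_\ep=m_\ep(\LD)$ satisfies
\[
\liminf_{\ep\to0}|\ln\ep|\,\big\|[u\cdot\na,T_\ep]\big\|_{L^2\to L^2}\ge2\|S\|_{L^\infty}.
\]
\end{Thm}

\begin{proof}
The commutator is defined as in \eqref{form}, and we denote its norm by $\kappa_\ep$. Let $X_t$ be the flow of $u$. It preserves Lebesgue measure, and composition with it preserves $C_c^\infty(\Om)$. Differentiating in $t$, we obtain, for the Hermitian inner product and $g\in C_c^\infty(\Om)$,
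\begin{equation}\label{flow}
\big|(T_\ep(g\circ X_t),g\circ X_t)-(T_\ep g,g)\big|\le\kappa_\ep t\,\|g\|_{L^2}^2.
\end{equation}

\step{Step 1. A wave packet and its image.}
Fix $0<\gamma<\|S\|_{L^\infty}$. After changing the sign of $u$ if necessary, there are $x_0\in\Om$ and a unit vector $\xi$ with $\xi\cdot S(x_0)\xi>\gamma$. The phase $\theta=\xi\cdot X_t$ satisfies $|\na\theta(x_0)|=1+t\,\xi\cdot S(x_0)\xi+O(t^2)$. We can thus fix $t>0$, $\eta>1$, $q_1>q:=\eta e^{\gamma t}$ and $\phi\in C_c^\infty(\Om)$ such that $\|\phi\|_{L^2}=1$ and $|\na\theta|>q_1$ on $\supp\phi$. For $N\ge1$, put
\[
g=(\phi\circ X_{-t})\,e^{iN\xi\cdot x},\qquad\widetilde g=g\circ X_t=\phi\,e^{iN\theta}.
\]
Since $\|(N^{-2}\LD^2-1)g\|_{L^2}=O(1/N)$, the spectral projection of $g$ onto $\{\LD>\eta N\}$ is $O(1/N)$ in $L^2$.

Let $\Pi$ be the spectral projection onto $\{\LD\le qN\}$. For complex $z$ with $|z|\le q_1^2$, the function $v_z=\widetilde g/(|\na\theta|^2-z)\in C_c^\infty(\Om)$ is holomorphic in $z$. It satisfies $(N^{-2}\LD^2-z)v_z=\widetilde g+O(1/N)$ in $L^2$, uniformly in $z$. On the circle $|z|=q_1^2$ it follows that
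\[
\Pi v_z=(N^{-2}\LD^2-z)^{-1}\Pi\widetilde g+O(1/N).
\]
Integrating around this circle gives $\|\Pi\widetilde g\|_{L^2}=O(1/N)$.

\step{Step 2. Summation over scales.}
By Step 1 and the monotonicity of $m_\ep$, we have $(T_\ep g,g)\ge m_\ep(\eta N)-O(N^{-2})$ and $(T_\ep\widetilde g,\widetilde g)\le m_\ep(qN)+O(N^{-2})$. With $s=\eta N$, inequality \eqref{flow} yields
\begin{equation}\label{increment}
m_\ep(s)-m_\ep(e^{\gamma t}s)\le\kappa_\ep t+O(s^{-2})\qquad(s\ge\eta),
\end{equation}
uniformly in $\ep$. Fix $s_0\ge\eta$ and sum over $s=s_0e^{j\gamma t}$ for $0\le j<j_\ep=\lceil|\ln\ep|/(2\gamma t)\rceil$. Since $s_0e^{j_\ep\gamma t}\ge s_0\ep^{-1/2}$, we get
\[
m_\ep(s_0)-\frac A{s_0}\le j_\ep\kappa_\ep t+O(s_0^{-2}).
\]
We let $\ep\to0$ and then $s_0\to\infty$ to find $\liminf|\ln\ep|\kappa_\ep\ge2\gamma$. It remains to let $\gamma\uparrow\|S\|_{L^\infty}$.
\end{proof}

\begin{rem}
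For $T_\ep=e^{\ep\Delta_D}$ and a smooth drift with $S\ne0$, inequality \eqref{increment} at $s=\ep^{-1/2}$ gives $\liminf\kappa_\ep>0$. So the convergence in operator norm is lost if one removes the average over scales.
\end{rem}

\section{Concluding Remarks}\label{sec:end}

The slow convergence of $J_\ep$ to the identity is compensated by its behavior under transport. Among monotone spectral regularizers of resolution $\sqrt\ep$, it has asymptotically the smallest $L^2$ commutator with every smooth drift. For rough drifts, the commutator detects exactly whether the strain is bounded, whether it lies in the Hardy space, and whether it has full dimension.

These results concern the worst scalar at a fixed time. They do not imply that a given solution loses energy, and they are consistent with Ambrosio's renormalization theorem for $BV$ drifts~\cite{Ambrosio}, whose mollifiers are adapted to the drift.

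Two questions remain open. We do not know whether the constant $c_d$ in Theorem~\ref{thm:dim} can be taken independent of the dimension, as the upper constant is. We also do not know whether Theorem~\ref{thm:hardy} holds in Lipschitz domains, where the bounds \eqref{gauss} may fail.

\appendix
\section{A Scalar Inequality}\label{app}

\begin{prop}\label{prop:scalar}
Let $\Upsilon(a)=\int_a^\infty|e^{-t}-\one_{\{t\le1\}}|\,dt/t$. Then
\[
\int_0^\infty\Upsilon(a)e^{-2xa}\,da\le\frac1{1+x}\qquad\text{for all }x>0.
\]
\end{prop}

\begin{proof}
The function $\Upsilon$ is nonincreasing, and
\begin{align*}
\Upsilon(0)&=\int_0^1\frac{1-e^{-t}}t\,dt+\int_1^\infty\frac{e^{-t}}t\,dt=0.796\ldots+0.219\ldots<\frac3{4\ln2},\\
\int_0^\infty\Upsilon&=\int_0^1(1-e^{-t})\,dt+\int_1^\infty e^{-t}\,dt=\frac2e<\frac34.
\end{align*}
The function $1-e^{-2a}$ is increasing and concave, and it equals $\frac34$ at $a=\ln2$. Therefore
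\[
\int_0^a\Upsilon\le\min\Big(\frac{3a}{4\ln2},\frac34\Big)\le1-e^{-2a}.
\]
Integrating by parts, we obtain
\[
\int_0^\infty\Upsilon(a)e^{-2xa}\,da\le2x\int_0^\infty(1-e^{-2a})e^{-2xa}\,da=\frac1{1+x}.\qedhere
\]
\end{proof}

\end{document}
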